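# A LOCAL MIN–MAX CONVERGENCE BOUND FOR THE LOBPCG METHOD AT A SIMPLE OR MULTIPLE EXTREME EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the locally optimal block preconditioned conjugate gradient (LOBPCG) method with a fixed symmetric positive definite preconditioner, in exact arithmetic. Suppose that the block size equals the multiplicity of the extreme eigenvalue and that the initial block is sufficiently close to the eigenspace. We prove that every Ritz value then satisfies, on every step and with constant one, the min–max polynomial bound of the linear conjugate gradient method. The maximum in this bound is taken over a small neighborhood of the preconditioned spectrum, whose radius is independent of the number of steps. The bound is sharp for every spectrum in the limit of small initial errors. In this local setting it gives the square-root convergence factor conjectured by Knyazev, and smaller factors when the spectrum has outliers. For a tight cluster of distinct eigenvalues we prove a similar estimate, provided the residual blocks are not too ill-conditioned. An example shows that this proviso cannot be dropped.

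**Key words.** symmetric eigenvalue problems, preconditioning, LOBPCG, block conjugate gradient method, multiple eigenvalues

**AMS subject classifications.** 65F15, 65F10

## 1. Introduction.

Let $A$ and $B$ be real symmetric $n$-by-$n$ matrices with $A>0$, and let $\mu_1\ge\dots\ge\mu_n=\mu_{\min}$ be the eigenvalues of the pencil $B-\mu A$. The LOBPCG method of Knyazev [5] approximates the $m$ largest of them by Ritz values $\mu_j^{(i)}$. It uses a symmetric positive definite preconditioner $T$ with

$$\delta_0T^{-1}\le A\le\delta_1T^{-1},\qquad \delta_0>0,\qquad\kappa=\delta_1/\delta_0. \tag{1.1}$$

Theorem 5.1 of [5] states that if $\mu_j>\mu_j^{(i)}>\mu_{j+1}$ for $j\le m$, then

$$\frac{\mu_j-\mu_j^{(i+1)}}{\mu_j^{(i+1)}-\mu_{j+1}}\le q_j^2\,\frac{\mu_j-\mu_j^{(i)}}{\mu_j^{(i)}-\mu_{j+1}},\qquad q_j=1-\frac{2g_j}{\kappa+1},\qquad g_j=\frac{\mu_j-\mu_{j+1}}{\mu_j-\mu_{\min}}. \tag{1.2}$$

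This estimate degenerates for multiple and clustered eigenvalues, and it shows no conjugate gradient (CG) acceleration. On numerical evidence, Knyazev conjectured the asymptotic factors

$$q(\xi_j)=\frac{1-\sqrt{\xi_j}}{1+\sqrt{\xi_j}},\qquad \xi_j=\frac1\kappa\,\frac{\mu_j-\mu_{m+1}}{\mu_j-\mu_{\min}}. \tag{1.3}$$

He also left open how LOBPCG is related to his "ideal" method, which is preconditioned CG for the system $(\mu_1A-B)x=0$ with $\mu_1$ known.

The sharp theory of preconditioned steepest ascent, due to Neymeyr [8] and Neymeyr and Zhou [9], improves the factor in (1.2) to $(\kappa-g_j)/(\kappa+g_j)$. Cluster robust estimates for gradient methods are given in [11, 18]. Ovtchinnikov [12], Benner and Liang [1], and Shen and Liang [16] obtain asymptotic estimates that do exploit the previous iterate, and these are the closest results we know. The factors they guarantee are still of the form $1-O(1/\kappa)$. Square-root acceleration is proved in [14, 15] for other methods, which require spectral parameters.

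The ideal method obeys a stronger estimate than (1.3): its error is bounded by the best polynomial on the actual spectrum. We prove this estimate for LOBPCG itself. Let $\mu_1=\dots=\mu_m>\mu_{m+1}$, which for $m=1$ just means that $\mu_1$ is simple. Let the relative initial eigenvalue error $\epsilon_0$ be at most a small absolute constant times $\xi_1^3$. Theorem 5.2 states that, for all $j\le m$ and all $k$,

$$\frac{\mu_j-\mu_j^{(k)}}{\mu_j^{(k)}-\mu_{m+1}}\le\Bigl(\min_{\substack{\deg p\le k\\ p(0)=1}}\ \max_{\operatorname{dist}(t,\Sigma)\le\eta}p(t)^2\Bigr)\frac{\mu_j-\mu_j^{(0)}}{\mu_j^{(0)}-\mu_{m+1}}. \tag{1.4}$$

Here $\Sigma$ is the scaled nonzero spectrum of $T(\mu_1A-B)$, and $\eta=O(\sqrt{\epsilon_0/\xi_1})$ with an absolute constant. The main point is that one radius $\eta$ serves for all $k$, without restarts and even if the residual blocks lose rank.

Unlike (1.2), this result is local. It extends to tight clusters under an additional condition, but we claim nothing new for a block of well-separated eigenvalues.

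In section 2, we describe the method and normalize the problem. Section 3 contains a backward error lemma for block Lanczos recurrences. In section 4, we show that the LOBPCG residuals satisfy such a recurrence with small errors. The main theorems are proved in section 5. In section 6, we derive convergence factors and discuss sharpness.

## 2. The LOBPCG method and the "ideal" bound.

We use the method in its subspace form [5, (5.1)].

> **Algorithm 2.1. The LOBPCG method.**
> Input: an $m$-dimensional subspace $\mathcal X_0$. Set $\mathcal X_{-1}=\{0\}$. For $i=0,1,\dots$:
> 1. Let $(\mu_j^{(i)},x_j^{(i)})$, $j=1,\dots,m$, be the Ritz pairs on $\mathcal X_i$.
> 2. Form $\mathcal S_{i+1}=\mathcal X_i+\mathcal X_{i-1}+\operatorname{span}\{T(B-\mu_j^{(i)}A)x_j^{(i)},\ j\le m\}$.
> 3. Let $\mathcal X_{i+1}$ be spanned by the Ritz vectors of the $m$ largest Ritz values on $\mathcal S_{i+1}$.

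Throughout, $\mu_m>\mu_{m+1}$. We define the gap $g$, the cluster width $w$, and the error $\epsilon_i$ by

$$g=\frac{\mu_1-\mu_{m+1}}{\mu_1-\mu_{\min}},\qquad w=\frac{\mu_1-\mu_m}{\mu_1-\mu_{\min}},\qquad\epsilon_i=\sum_{j\le m}\frac{\mu_j-\mu_j^{(i)}}{\mu_1-\mu_{\min}},$$

and write $\xi=\xi_1=g/\kappa$, so that $\xi\le g\le1$.

Change variables by $S=(T/\delta_1)^{1/2}$, and put

$$N=SAS,\qquad H=\frac{S(\mu_1A-B)S}{\mu_1-\mu_{\min}}.$$

Then $\kappa^{-1}I\le N\le I$ and $0\le H\le N$. The pencil $H-\nu N$ has eigenvalues $\nu_j=(\mu_1-\mu_j)/(\mu_1-\mu_{\min})$, with $\nu_1=0$, $\nu_m=w$, and $\nu_{m+1}=g$. In the new variables, Algorithm 2.1 seeks the $m$ smallest eigenvalues of this pencil with the identity preconditioner. We work in these variables from now on. Norms and orthogonality are Euclidean unless marked otherwise, and $\|x\|_H^2=x^THx$.

Let $\Sigma$ be the set of values taken by the $n-m$ largest eigenvalues of the matrix $H$. Since $H\ge gN\ge\xi I$ on a subspace of dimension $n-m$, we have $\Sigma\subset[\xi,1]$. Let $M$ be obtained from $H$ by replacing its $m$ smallest eigenvalues with $\sigma_*=\min\Sigma$. The spectrum of $M$ is then $\Sigma$. Define

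$$\Phi_k(\eta)=\min_{\deg p\le k,\ p(0)=1}\ \max_{\operatorname{dist}(t,\Sigma)\le\eta}p(t)^2 .$$

For $w=0$, the number $\Phi_k(0)$ is the worst-case reduction of $\|x\|_H^2$ in $k$ steps of the ideal method [3].

Let $\Pi_i$ be the $N$-orthogonal projector onto $\mathcal X_i$. For $x\in\mathcal X_i$, define $\Theta_ix\in\mathcal X_i$ and the residual $r_i(x)$ by

$$Hx=N\Theta_ix+r_i(x),\qquad r_i(x)\perp\mathcal X_i .$$

The eigenvalues of $\Theta_i$ are the Ritz values, and $\epsilon_i=\operatorname{tr}\Theta_i-\sum_{j\le m}\nu_j$. With $\mathcal V_i=r_i(\mathcal X_i)$, the Rayleigh–Ritz method gives

$$\mathcal V_{i+1}\perp\mathcal S_{i+1}=\mathcal X_i+\mathcal X_{i-1}+\mathcal V_i. \tag{2.1}$$

Let $R_i$ be the $n$-by-$m$ matrix of residuals of an $N$-orthonormal basis of $\mathcal X_i$. Let $\chi_i=\|R_i\|_F/\sigma_{\min}(R_i)\ge1$ be its condition number, with $\chi_i=\infty$ if $R_i$ is rank deficient. Set

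$$\eta_k=6000\Bigl(\sqrt{\epsilon_0/\xi}+\frac{w}{\xi^2}\sum_{i<k}\chi_i\Bigr). \tag{2.2}$$

If $w=0$, all terms containing $w$ are omitted, here and below, whatever the ranks of the $R_i$. We have not tried to optimize the constants.

## 3. Perturbed block Lanczos recurrences.

Greenbaum [4] showed that a perturbed Lanczos recurrence is an exact one for a larger matrix with nearby eigenvalues. The block case is investigated in [17]. Chen [2] takes the larger matrix to be close to a direct sum of copies of the original one; see also [6]. We need a block version of this model whose bound involves only the sum of the local errors, so we include a proof.

The proof combines known devices. It uses Blaschke–Potapov products, which at the origin reduce to the products of projectors underlying Paige's analysis [13]. It also uses an isospectral identity of the kind found in Moser and Veselov [7].

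**Lemma 3.1.** *Let $M$ be symmetric. Let $V_0,\dots,V_k$ have orthonormal columns, possibly different in number, with $V_{i+1}^TV_i=0$. Suppose that*

$$MV_i=V_{i+1}\beta_i+V_i\alpha_i+V_{i-1}\beta_{i-1}^T+F_i,\qquad\alpha_i=\alpha_i^T,\qquad0\le i<k, \tag{3.1}$$

*where terms with index $-1$ are absent. Then there are a symmetric matrix $\hat M$ of order $(k+1)n$ and a matrix $[\hat V_0,\dots,\hat V_k]$ with orthonormal columns and $\hat V_0=e_1\otimes V_0$, which satisfy (3.1) with the same $\alpha_i,\beta_i$ and with $F_i=0$. Moreover,*

$$\|\hat M-I\otimes M\|\le6\sum_{i<k}\|F_i\| .$$

*Proof.* Identify $\mathbb R^{(k+1)n}$ with the polynomials in $\omega$ of degree at most $k$ with coefficients in $\mathbb R^n$. The inner product becomes the mean over $|\omega|=1$, and $I\otimes M$ acts as multiplication by $M$. Put

$$P_i=V_iV_i^T,\qquad U_i=I+(\omega-1)P_i,\qquad Q_i=U_0\cdots U_{i-1},\qquad\hat V_i=Q_iV_i,$$

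with $Q_0=I$. On the unit circle $U_i$ is unitary, so $\hat V_i^*\hat V_i=I$. For $l>i$, the function $\hat V_i^*\hat V_l=\omega V_i^TU_{i+1}\cdots U_{l-1}V_l$ is a polynomial vanishing at zero, so its mean is zero. This proves orthonormality. Since $V_{i+1}^TV_i=0$, we also have $Q_iV_{i+1}=\hat V_{i+1}$ and $Q_iV_{i-1}=\omega\hat V_{i-1}$.

For $|\omega|=1$, define the Hermitian matrices $L_0=M$ and

$$L_i=M+(\omega-1)V_i\beta_{i-1}V_{i-1}^T+(\bar\omega-1)V_{i-1}\beta_{i-1}^TV_i^T .$$

By (3.1),

$$\begin{aligned}L_iV_i&=V_{i+1}\beta_i+V_i\alpha_i+\bar\omega V_{i-1}\beta_{i-1}^T+F_i,\\ L_{i+1}V_i&=\omega V_{i+1}\beta_i+V_i\alpha_i+V_{i-1}\beta_{i-1}^T+F_i.\end{aligned} \tag{3.2}$$

With respect to $P_i$ and $I-P_i$, both $U_i^*L_iU_i$ and $L_{i+1}$ have the same diagonal blocks as $M$. For the off-diagonal block, (3.2) gives

$$(I-P_i)(U_i^*L_iU_i-L_{i+1})V_i=(\omega-1)(I-P_i)F_i .$$

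Thus $D_i=Q_iL_iQ_i^*-Q_{i+1}L_{i+1}Q_{i+1}^*$ satisfies $\|D_i(\omega)\|\le2\|F_i\|$. Since $M=Q_iL_iQ_i^*+\sum_{l<i}D_l$, the first line of (3.2) yields

$$\hat F_i:=M\hat V_i-\hat V_{i+1}\beta_i-\hat V_i\alpha_i-\hat V_{i-1}\beta_{i-1}^T=Q_iF_i+\sum_{l<i}D_l\hat V_i .$$

Let $\hat F=[\hat F_0,\dots,\hat F_{k-1}]$ and $\hat V=[\hat V_0,\dots,\hat V_{k-1}]$. For a unit vector $c$ with blocks $c_i$, orthonormality gives

$$\|\hat Fc\|\le\sum_i\|F_i\|+\sum_l2\|F_l\|\,\Bigl\|\sum_{i>l}\hat V_ic_i\Bigr\|\le3\sum_i\|F_i\| .$$

The matrix $\hat V^T\hat F$ is symmetric, being $\hat V^T(I\otimes M)\hat V$ minus a symmetric block tridiagonal matrix. Hence

$$\hat M=I\otimes M-\hat F\hat V^T-\hat V\hat F^T(I-\hat V\hat V^T)$$

is symmetric and has the required properties. $\square$

## 4. A single step of the LOBPCG method.

In this section we fix $k\ge1$ and assume that $\eta_k\le\xi/2$. Then

$$\epsilon_0\le10^{-8}\xi^3,\qquad w\le w\chi_i\le10^{-4}\xi^3\quad(i<k). \tag{4.1}$$

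Ritz values do not increase from step to step. So all eigenvalues of every $\Theta_i$ are at most $w+\epsilon_0\le\theta:=\xi^3/4$.

For $x\in\mathcal X_i$ write

$$x^+=\Pi_{i+1}x,\qquad z=z_i(x)=x-x^+,\qquad\mathcal Z_i=z_i(\mathcal X_i)\subset\mathcal S_{i+1}.$$

Let $\zeta_i^2$ be the sum of $\|z_i(x)\|_H^2$ over an $N$-orthonormal basis of $\mathcal X_i$. In particular, $\|z\|_H\le\zeta_i\|x\|_N$.

The vector $z$ is a combination of the discarded Ritz vectors on $\mathcal S_{i+1}$, whose Ritz values are at least $g$ by interlacing. Thus $z$ is both $H$-orthogonal and $N$-orthogonal to $\mathcal X_{i+1}$, and

$$\|x\|_H^2=\|x^+\|_H^2+\|z\|_H^2,\qquad\|x\|_N^2=\|x^+\|_N^2+\|z\|_N^2,\qquad\|z\|_H^2\ge g\|z\|_N^2. \tag{4.2}$$

As $\theta<g$, the map $x\mapsto x^+$ is a bijection onto $\mathcal X_{i+1}$. Since the two subspaces have equal dimensions,

$$\|\Pi_i-\Pi_{i+1}\|_N=\|(I-\Pi_{i+1})\Pi_i\|_N\le\zeta_i/\sqrt g. \tag{4.3}$$

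**Lemma 4.1.** *For all $i\ge0$ and $x\in\mathcal X_i$,*

$$\zeta_i^2\le2(\epsilon_i-\epsilon_{i+1}),\qquad\epsilon_i\le\frac4\xi\|R_i\|_F^2,\qquad\|\Theta_ix\|_N\le\xi\|r_i(x)\|+3w\|x\|_N .$$

*Proof.* Let $C$ be the matrix of $x\mapsto x^+$ in $N$-orthonormal bases. By (4.2), $CC^T\le I$ and $\operatorname{tr}(I-CC^T)\le\zeta_i^2/g$. The first inequality follows from

$$\operatorname{tr}\Theta_i=\operatorname{tr}(\Theta_{i+1}CC^T)+\zeta_i^2\ge\operatorname{tr}\Theta_{i+1}+(1-\theta/g)\zeta_i^2 .$$

Next, let $y\ne0$ be $N$-orthogonal to $\mathcal X_i$. The largest Ritz value on $\mathcal X_i+\operatorname{span}\{y\}$ is at least $g$. By the triangle and Cauchy–Schwarz inequalities, it is at most $\theta+\|y\|_H^2/\|y\|_N^2$. Hence $\|y\|_H^2\ge\frac34g\|y\|_N^2$. Also $2|y^Tr_i(x)|\le\frac g4\|y\|_N^2+\frac4\xi\|r_i(x)\|^2$, and so

$$\|x+y\|_H^2\ge\|x\|_H^2-\frac4\xi\|r_i(x)\|^2+\frac g2\|y\|_N^2 .$$

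Relative to $N$, the $m$ smallest eigenvalues of the form on the right are those of $\Theta_i-4\xi^{-1}R_i^TR_i$, because $\theta<g/2$. Their sum is at most $\sum_{j\le m}\nu_j$. This is the second inequality.

Finally, write $H=H_0+H_1$, where $H_1=\sum_{j\le m}\nu_jNu_ju_j^TN$ and the $u_j$ are $N$-orthonormal eigenvectors of the pencil. Then $0\le H_1\le wN$, and the nonzero eigenvalues of $H_0\ge0$ are at least $\xi$. For $y\in\mathcal X_i$ with $\|y\|_N=1$,

$$y^THx\le\sqrt{\theta/\xi}\,\|H_0x\|+w\|x\|_N\le\frac\xi2\bigl(\|r_i(x)\|+\|\Theta_ix\|_N+w\|x\|_N\bigr)+w\|x\|_N .$$

The maximum of the left-hand side is $\|\Theta_ix\|_N$, which gives the third inequality. $\square$

For $i<k$ put $\tau_i=\zeta_i+9\xi^{-3/2}w\chi_i$, and let $\tau_{-1}=0$. By (4.1) and Lemma 4.1, we have $\zeta_i\le g/4$, $\tau_i\le1/6$, and $\zeta_i\le3\xi^{-1/2}\|R_i\|_F$. The third inequality of the lemma therefore implies

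$$\zeta_i\|\Theta_ix\|_N\le g\tau_i\|r_i(x)\|. \tag{4.4}$$

The next lemma bounds the nonlinear terms for each vector of the block relative to the step taken by that same vector. This is why no rank assumption is needed when $w=0$.

**Lemma 4.2.** *Let $V_i$ be an orthonormal basis of $\mathcal V_i$, and let $Z_i$ be an $H$-orthonormal basis of $\mathcal Z_i$. For $i<k$ there are a square invertible matrix $a_i$ and a matrix $b_i$ of full row rank such that*

$$z_i(x)=Z_ic\quad\Longrightarrow\quad r_i(x)=V_ia_ic,\qquad r_{i+1}(x^+)=V_{i+1}b_ic. \tag{4.5}$$

*They satisfy $\|a_i\|,\|b_i\|\le2$ and*

$$HZ_i=V_ia_i-V_{i+1}b_i+E_i,\qquad\|E_i\|\le4\tau_i,\qquad\|Z_i^TE_i\|,\ \|Z_{i-1}^TE_i\|\le3\tau_i. \tag{4.6}$$

*Proof.* Put $v=r_i(x)$, $v^+=r_{i+1}(x^+)$, and $d=\Theta_ix-\Theta_{i+1}x^+$. Then

$$Hz=v-v^++Nd .$$

Any $y\in\mathcal X_i$ is orthogonal to $v$ and $v^+$, so $y^TNd=y^THz=z_i(y)^THz$. Hence $\|\Pi_id\|_N\le\zeta_i\|z\|_H$. Furthermore,

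$$(I-\Pi_i)d=(\Pi_i-\Pi_{i+1})(\Theta_ix-d),\qquad(I-\Pi_{i+1})d=(\Pi_i-\Pi_{i+1})\Theta_ix .$$

By (4.3) and (4.4),

$$\|(I-\Pi_i)d\|_N,\ \|(I-\Pi_{i+1})d\|_N\le\sqrt g\,\bigl(\tau_i\|v\|+\tfrac14\|d\|_N\bigr). \tag{4.7}$$

It follows that $\|d\|_N\le\frac43\tau_i(\|z\|_H+\|v\|)$. Since $v\perp v^+$ and $H\le N\le I$,

$$\max(\|v\|,\|v^+\|)\le\|v-v^+\|\le\|z\|_H+\|d\|_N\le\tfrac43\|z\|_H+\tfrac13\|v\| .$$

Therefore

$$\|v\|,\ \|v^+\|\le2\|z\|_H,\qquad\|Nd\|\le\|d\|_N\le4\tau_i\|z\|_H. \tag{4.8}$$

A vector $\tilde z$ in $\mathcal Z_{i-1}$ or $\mathcal Z_i$ is $N$-orthogonal to $\mathcal X_i$ or $\mathcal X_{i+1}$, respectively. Thus (4.2), (4.7), and (4.8) give

$$|\tilde z^TNd|\le3\tau_i\|\tilde z\|_H\|z\|_H. \tag{4.9}$$

If $z=0$, then $v$, $v^+$, and $d$ vanish by (4.8). They are therefore linear functions of $z$, which defines $a_i$, $b_i$, and $E_i$ with the stated bounds. If $v=0$, then $\|z\|_H^2=z^TNd$, and (4.9) forces $z=0$. So $z\mapsto v$ is a bijection onto $\mathcal V_i$. The map $z\mapsto v^+$ is onto $\mathcal V_{i+1}$ because $x\mapsto x^+$ is onto $\mathcal X_{i+1}$. $\square$

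By (4.8), $\|R_i\|_F\le2\zeta_i$. Together with Lemma 4.1, this gives

$$\xi\epsilon_i\le16\zeta_i^2\le32(\epsilon_i-\epsilon_{i+1}),\qquad i<k. \tag{4.10}$$

If $\epsilon_i=0$, then $\zeta_i=0$. Otherwise $\zeta_i\le4\zeta_i^2/\sqrt{\xi\epsilon_i}\le16(\sqrt{\epsilon_i}-\sqrt{\epsilon_{i+1}})/\sqrt\xi$. Summing, we obtain

$$\sum_{i<k}\zeta_i\le16\sqrt{\epsilon_0/\xi}. \tag{4.11}$$

**Lemma 4.3.** *The bases $V_i$ and the matrix $M$ of section 2 satisfy (3.1) with*

$$\alpha_i=a_ia_i^T+b_{i-1}b_{i-1}^T,\qquad\beta_i=-b_ia_i^T,\qquad\|F_i\|\le44\tau_i+12\tau_{i-1}.$$

*Proof.* By (2.1), both $\mathcal V_i$ and $\mathcal V_{i+1}$ are orthogonal to $\mathcal Z_{i-1}+\mathcal X_i$, and $\mathcal V_{i+1}\perp\mathcal Z_i$. Let $\Gamma=V_i^TZ_i$. From (4.6),

$$I=(HZ_i)^TZ_i=a_i^T\Gamma+E_i^TZ_i .$$

Hence $\Gamma$ is invertible, $\|\Gamma^{-1}\|\le4$, and $\|\Gamma^{-1}-a_i^T\|\le12\tau_i$. Since $\mathcal Z_i\subset\mathcal S_{i+1}=\mathcal V_i+\mathcal Z_{i-1}+\mathcal X_i$, we can write

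$$V_i=Z_i\Gamma^{-1}-Z_{i-1}\Xi+X, \tag{4.12}$$

where the columns of $X$ lie in $\mathcal X_i$.

Multiplying (4.12) by $Z_{i-1}^TH$ and using (4.6) for $i-1$ and $i$, we get

$$\Xi=b_{i-1}^T-E_{i-1}^TV_i+Z_{i-1}^TE_i\Gamma^{-1},\qquad\|\Xi-b_{i-1}^T\|\le4\tau_{i-1}+12\tau_i .$$

Applying $\Pi_i$ to (4.12), we get $X=\Pi_iV_i-(\Pi_i-\Pi_{i+1})Z_i\Gamma^{-1}$. Thus $\|Xc\|_N\le(1+4\zeta_i/g)\|c\|\le2\|c\|$. For $x\in\mathcal X_i$, Lemma 4.1 and (4.8) give

$$\|Hx\|\le2\|r_i(x)\|+3w\|x\|_N\le4\tau_i\|x\|_N, \tag{4.13}$$

so $\|HX\|\le8\tau_i$. Now multiply (4.12) by $H$. Since $\|HZ_l\|\le1$,

$$\|HV_i-HZ_ia_i^T+HZ_{i-1}b_{i-1}^T\|\le32\tau_i+4\tau_{i-1}.$$

Substituting (4.6) yields (3.1) with $H$ in place of $M$ and with an error of norm at most $40\tau_i+12\tau_{i-1}$.

It remains to pass from $H$ to $M$. Let $\mathcal U$ be the $m$-dimensional invariant subspace of $H$ on which the eigenvalues were replaced. For $x\in\mathcal X_i$, (4.13) gives $\sigma_*\operatorname{dist}(x,\mathcal U)\le\|Hx\|\le4\tau_i\|x\|$. So the sine of the largest angle between $\mathcal X_i$ and $\mathcal U$ is at most $4\tau_i/\sigma_*$. As $\mathcal V_i\perp\mathcal X_i$, the same number bounds the norm of the projection of $V_i$ onto $\mathcal U$. Hence $\|(M-H)V_i\|\le4\tau_i$. $\square$

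## 5. LOBPCG vs. the block conjugate gradient method.

We recall the block CG method [10] for a matrix $\hat M>0$ and an initial residual block $\hat R_0$. Let $\mathcal K_i$ be the span of the columns of $\hat M^l\hat R_0$, $l<i$. To each $\hat r_0$ in the range of $\hat R_0$, the method assigns the unique $\hat r_i\in\hat r_0+\hat M\mathcal K_i$ orthogonal to $\mathcal K_i$. This vector minimizes the energy $\hat f_i=\hat r_i^T\hat M^{-1}\hat r_i$ over $\hat r_0+\hat M\mathcal K_i$.

We call $x_0\in\mathcal X_0$, $x_{i+1}=\Pi_{i+1}x_i$ a *trajectory* of LOBPCG, and we write $f_i=\|x_i\|_H^2$.

**Theorem 5.1.** *Let $k\ge1$ and $\eta_k\le\xi/2$. There is a symmetric positive definite $\hat M$ with $\|\hat M-I\otimes M\|\le\eta_k$ that has the following property. For every trajectory, the block CG method with $\hat R_0=e_1\otimes R_0$ and $\hat r_0=e_1\otimes r_0(x_0)$ satisfies*

$$\|\hat r_i\|=\|r_i(x_i)\|,\qquad\hat f_i-\hat f_k=f_i-f_k,\qquad\hat f_i\le\Phi_i(\eta_k)\hat f_0,\qquad0\le i\le k .$$

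*Proof.* Apply Lemma 3.1 to the recurrence of Lemma 4.3. By (4.11),

$$\|\hat M-I\otimes M\|\le336\sum_{i<k}\tau_i\le\eta_k .$$

Thus the spectrum of $\hat M$ lies within $\eta_k$ of $\Sigma$, and in particular in $[\xi/2,3/2]$. Since the $\beta_i$ have full row rank, $\mathcal K_i$ is spanned by $\hat V_0,\dots,\hat V_{i-1}$.

Define $\hat Z_i$ recursively by $\hat Z_ia_i^T=\hat V_i+\hat Z_{i-1}b_{i-1}^T$. The exact recurrence and induction give, for $i<k$,

$$\hat M\hat Z_i=\hat V_ia_i-\hat V_{i+1}b_i,\qquad\hat Z_i^T\hat M\hat Z_i=\hat Z_i^T\hat V_ia_i=I .$$

Write $z_i(x_i)=Z_ic_i$ and $r_i(x_i)=V_i\rho_i$. By (4.5), $\rho_i=a_ic_i$ and $\rho_{i+1}=b_ic_i$. Hence

$$\hat V_i\rho_i-\hat V_{i+1}\rho_{i+1}=\hat M\hat Z_ic_i .$$

So $\hat V_i\rho_i$ lies in $\hat r_0+\hat M\mathcal K_i$ and is orthogonal to $\mathcal K_i$. It therefore equals $\hat r_i$, which proves the first claim. Since $\hat r_{i+1}\perp\hat Z_ic_i$, we have $\hat f_i-\hat f_{i+1}=\|c_i\|^2$, and this is $f_i-f_{i+1}$ by (4.2). The last claim holds because $p(\hat M)\hat r_0\in\hat r_0+\hat M\mathcal K_i$ whenever $\deg p\le i$ and $p(0)=1$. $\square$

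We can now prove (1.4). Write $\Delta_j^{(k)}=(\mu_j-\mu_j^{(k)})/(\mu_j^{(k)}-\mu_{m+1})$.

**Theorem 5.2.** *Let $\mu_1=\dots=\mu_m>\mu_{m+1}$, and suppose that $\eta:=6000\sqrt{\epsilon_0/\xi}\le\xi/2$. Then Algorithm 2.1 satisfies*

$$\Delta_j^{(k)}\le\Phi_k(\eta)\,\Delta_j^{(0)}\qquad\text{for all }k\ge0,\quad j=1,\dots,m .$$

*Proof.* Here $\eta_K=\eta$ for every $K$, so section 4 applies on all steps. Fix $k$ and a trajectory, and use Theorem 5.1 for $K>k$ steps. It gives

$$f_k-f_K\le\hat f_k\le\Phi_k(\eta)\hat f_0\le\Phi_k(\eta)(f_0+\hat f_K).$$

The matrix $\hat M$ depends on $K$, but (4.8) and (4.2) give the uniform bound

$$\hat f_K\le\frac2\xi\|r_K(x_K)\|^2\le\frac8\xi f_K\le\frac8\xi\epsilon_K\|x_0\|_N^2. \tag{5.1}$$

By (4.10), $\epsilon_K\to0$. Letting $K\to\infty$, we obtain $f_k\le\Phi_k(\eta)f_0$.

By (4.2), the quantity $g\|x_i\|_N^2-f_i$ does not decrease with $i$, and it is positive if $x_0\ne0$. Consequently,

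$$\frac{f_k}{g\|x_k\|_N^2-f_k}\le\Phi_k(\eta)\,\frac{f_0}{g\|x_0\|_N^2-f_0}.$$

Let $x_0$ range over the span of the first $j$ Ritz vectors of $\mathcal X_0$. Then the last fraction is at most $\Delta_j^{(0)}$, and $x_k$ ranges over a $j$-dimensional subspace of $\mathcal X_k$. By the Courant–Fischer theorem, the maximum of the left-hand side is at least $\Delta_j^{(k)}$. $\square$

For distinct eigenvalues the radius depends on the numbers $\chi_i$, which can be computed during the iterations.

**Theorem 5.3.** *Let $\mu_m>\mu_{m+1}$. For every $k\ge1$ with $\eta_k\le\xi/2$, Algorithm 2.1 satisfies*

$$\sum_{j\le m}(\mu_j-\mu_j^{(k)})\le\frac{128}{\xi^2}\,\Phi_k(\eta_k)\sum_{j\le m}(\mu_j-\mu_j^{(0)}).$$

*Proof.* For every trajectory, Theorem 5.1 gives

$$\|r_k(x_k)\|^2\le\tfrac32\hat f_k\le3\xi^{-1}\Phi_k(\eta_k)\|r_0(x_0)\|^2 .$$

By (4.2), $\|x_k\|_N^2\ge\|x_0\|_N^2-f_0/g\ge\frac34\|x_0\|_N^2$. Summing over an $N$-orthonormal basis of $\mathcal X_0$, we get $\|R_k\|_F^2\le4\xi^{-1}\Phi_k(\eta_k)\|R_0\|_F^2$. It remains to use $\epsilon_k\le4\|R_k\|_F^2/\xi$ and $\|R_0\|_F^2\le4\zeta_0^2\le8\epsilon_0$. $\square$

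This theorem is informative for tight clusters, where the factors $q_1,\dots,q_{m-1}$ in (1.2) are close to one.

## 6. Convergence factors and sharpness.

Particular polynomials turn Theorem 5.2 into convergence factors.

**Corollary 6.1.** *Let the assumptions of Theorem 5.2 hold, and let $j\le m$.*

(a) *For all $k$,*

$$\Delta_j^{(k)}\le4\,q\Bigl(\frac{\xi-\eta}{1+\eta}\Bigr)^{2k}\Delta_j^{(0)}\le4\,q(\xi/3)^{2k}\Delta_j^{(0)} .$$

(b) *Suppose that at most $\ell$ points of $\Sigma$ lie outside $[s_0,s_1]$, where $\xi\le s_0<s_1\le1$. Let $q(s_0/s_1)<\rho<1$. There are $\eta_*>0$ and $C_*$, depending only on $\xi,\ell,s_0/s_1,\rho$, such that $\eta\le\eta_*$ implies $\Delta_j^{(k)}\le C_*\rho^{2k}\Delta_j^{(0)}$ for all $k$.*

(c) *If $\Sigma$ has $d$ points, then $\limsup_{k\to\infty}(\Delta_j^{(k)})^{1/(2k)}\le(2/\xi)(d\eta)^{1/d}$.*

*Proof.* For (a), take the Chebyshev polynomial of $[\xi-\eta,1+\eta]$.

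Let $p$ be a product of $d$ factors $1-t/\sigma$ with $\sigma\in[\xi,1]$. Then $|p'|\le d(2/\xi)^d$ on $[0,3/2]$. Using powers of $p$, we obtain

$$\Phi_k(\eta)\le\Bigl(\max_\Sigma|p|+d(2/\xi)^d\eta\Bigr)^{2\lfloor k/d\rfloor}. \tag{6.1}$$

For (c), let $p$ vanish on $\Sigma$. For (b), use $\ell$ factors to annihilate the outliers, and let the other $d-\ell$ form the Chebyshev polynomial of $[s_0,s_1]$. For large $d$,

$$\max_\Sigma|p|\le2\xi^{-\ell}q(s_0/s_1)^{d-\ell}\le\rho^d/2 .$$

Choose $\eta_*$ with $d(2/\xi)^d\eta_*\le\rho^d/2$. Then (6.1) gives the claim with $C_*=\rho^{-2d}$. $\square$

Part (a) gives the factor (1.3) up to an error that vanishes with $\epsilon_0$, uniformly in $n$ and $m$. Part (c) shows that for a fixed problem with $\xi<1$, the asymptotic factor is strictly smaller than (1.3) for all sufficiently accurate initial blocks.

To interpret (b), suppose that all but $\ell'$ eigenvalues of $TA$ lie in $[\delta_0',\delta_1']\subset[\delta_0,\delta_1]$, and take any $m'$ with $m\le m'<n$. By the Courant–Fischer theorem, at most $\ell'+m'-m$ points of $\Sigma$ lie outside $[\nu_{m'+1}\delta_0'/\delta_1,\ \delta_1'/\delta_1]$. The role of $\xi$ is then played by

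$$\frac{\delta_0'}{\delta_1'}\cdot\frac{\mu_1-\mu_{m'+1}}{\mu_1-\mu_{\min}} .$$

Thus, as $\epsilon_0\to0$, the guaranteed factor is affected neither by a few outliers of the preconditioner nor by a few nearby eigenvalues outside the block.

If $w=0$ and we only know that $\mu_m^{(0)}>\mu_{m+1}$, the estimate of [9] with $j=m$ gives $\epsilon_i\le me^{-4\xi i}\Delta_m^{(0)}$. Once $\epsilon_i$ is small enough, a single restart, which discards $\mathcal X_{i-1}$, makes Theorem 5.2 applicable to all later steps. We do not claim this without the restart.

Next we show that Theorem 5.2 is asymptotically sharp for each individual problem.

**Theorem 6.2.** *Fix $A,B,T$ with $\mu_1=\dots=\mu_m>\mu_{m+1}$, and fix $k$. Then*

$$\lim_{\epsilon\to0}\ \sup_{\mathcal X_0:\ 0<\epsilon_0\le\epsilon}\ \Delta_m^{(k)}/\Delta_m^{(0)}=\Phi_k(0).$$

*Proof.* The upper bound follows from Theorem 5.2, since $\Phi_k(\eta)\to\Phi_k(0)$ as $\eta\to0$.

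By Greenbaum's theorem [3], the CG min–max bound is attained for some initial residual. That is, there is a nonzero $v$ in the range of $H$ such that

$$v^TM^{-1}p(M)^2v\ge\Phi_k(0)\,v^TM^{-1}v\qquad\text{whenever }\deg p\le k,\ p(0)=1 .$$

Let $u_1,\dots,u_m$ be an $N$-orthonormal basis of $\ker H$, and let $y$ be $N$-orthogonal to $\ker H$ with $Hy=v$. Put $x_0=u_m+ty$ and $\mathcal X_0=\operatorname{span}\{u_1,\dots,u_{m-1},x_0\}$. Then $x_0$ is the $m$th Ritz vector and $\dim\mathcal V_0=1$ for small $t>0$. Moreover,

$$r_0(x_0)=tv+O(t^2),\qquad f_0=t^2v^TM^{-1}v,\qquad\eta=O(t).$$

Apply Theorem 5.1 for $K>k$ steps. Then $\hat r_k=p(\hat M)\hat r_0$, where $p$ is a scalar CG polynomial of degree at most $k$ with zeros in $[\xi/2,3/2]$. Such polynomials have uniformly bounded coefficients. Hence

$$\|\hat M^{-1}p(\hat M)^2-I\otimes M^{-1}p(M)^2\|=O(t)$$

uniformly in $K$, and so $\hat f_k\ge(\Phi_k(0)-O(t))f_0$. Since $f_k\ge\hat f_k-\hat f_K$, letting $K\to\infty$ in (5.1) gives the same lower bound for $f_k$. The largest Ritz value on $\mathcal X_k$ is at least $f_k/\|x_0\|_N^2$. Therefore $\Delta_m^{(k)}/\Delta_m^{(0)}\ge\Phi_k(0)-O(t)$. $\square$

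**Example 6.3.** The numbers $\chi_i$ in Theorem 5.3 cannot be replaced by a constant, however tight the cluster is. In $\mathbb R^5$ let

$$u=e_1+e_2,\qquad h=e_3+e_4,\qquad\tilde H=\operatorname{diag}(1,2,1,2,1),$$

$$\tilde N=I+\tfrac14(e_1h^T+he_1^T+e_3e_5^T+e_5e_3^T).$$

Up to fixed scalings, take $H=\Lambda\oplus\tilde H$ and $N=I_2\oplus\tilde N$, where $\Lambda=\operatorname{diag}(0,\lambda)$ and $\lambda>0$ is small. With $m=2$, the set $\Sigma$ has two points, so $\Phi_2(0)=0$. Also $\xi$ is independent of $\lambda$, and $w=O(\lambda)$.

Write $\mathcal X_i$ as the range of $\binom{I}{tY_i}$, and start from $Y_0=[u,u]$. For small $t$, the error $\epsilon_i$ is comparable to $t^2\|Y_i\|_F^2$, uniformly in $\lambda$. In particular, the $Y_i$ are bounded. The residual block of this basis is

$$t\binom{0}{\tilde HY_i-\tilde NY_i\Lambda}+O(t^2).$$

First let $t\to0$. The space $\mathcal V_0$ tends to $\{0\}\oplus\mathcal W$, where $\mathcal W=\operatorname{span}\{\tilde Hu,\tilde Nu\}$. By (2.1), $Y_1\to[y(0),y(\lambda)]$, where $y(s)\in u+\mathcal W$ is determined by $(\tilde H-s\tilde N)y(s)\perp\mathcal W$. Since $\mathcal S_2\subset\mathcal X_0+\mathcal V_0+\mathcal V_1$, the columns of any limit of $Y_2$ lie in $u+\mathcal W_\lambda$, where

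$$\mathcal W_\lambda=\mathcal W+\operatorname{span}\{\tilde Hy(0),\ (\tilde H-\lambda\tilde N)y(\lambda)\},$$

provided that $\dim\mathcal W_\lambda=4$.

Write $y(0)=u-\alpha\tilde Hu-\beta\tilde Nu$, and note that $\tilde Nu=u+h/4$. If $\beta=0$, then $\tilde Hy(0)\in\operatorname{span}\{e_1,e_2\}$ is orthogonal to both $u$ and $\tilde Hu$. This would give $y(0)=0$, which is impossible because $u$ and $\tilde Hu$ are independent. So $\beta\ne0$, and the five vectors

$$u,\quad\tilde Hu,\quad\tilde Nu,\quad\tilde Hy(0),\quad\tilde Hy'(0)-\tilde Ny(0)$$

are independent. Indeed, the first two span $\operatorname{span}\{e_1,e_2\}$, and the others add $h$, $\tilde Hh$, and $e_5$ in turn.

As $\lambda\to0$, the space $\mathcal W_\lambda$ therefore has dimension four and tends to the span of the last four vectors, which does not contain $u$. Hence $\liminf_{\lambda\to0}\liminf_{t\to0}\epsilon_2/\epsilon_0>0$. With constants in place of the $\chi_i$, Theorem 5.3 would force this limit to be zero.

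## 7. Conclusion.

- When the block size equals the multiplicity of the extreme eigenvalue and the initial block is sufficiently accurate, LOBPCG reproduces the residual norms and energy decrements of block CG for a matrix whose spectrum is close to the ideal one. The distance between the spectra does not grow with the number of steps.
- In this setting, (1.2) can be replaced by the min–max bound (1.4), which is sharp for every spectrum as the initial error tends to zero. It yields the conjectured factor (1.3) locally and improves on it.
- A similar bound holds for tight clusters as long as the residual blocks are not too ill-conditioned. Some condition of this kind is necessary.
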